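\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Tra}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Abar}{\bar{A}}
\newcommand{\bbar}{\bar{b}}
\newcommand{\Atilde}{\tilde{A}}
\newcommand{\btilde}{\tilde{b}}
\newcommand{\thetahat}{\hat{\theta}}
\newcommand{\thetabar}{\bar{\theta}}
\newcommand{\thetaboot}{\bar{\hat{\theta}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

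\title{\bf Online Bootstrap Consistency Under Markov Noise:\\ A Corrected Theorem With A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Ramprasad, Li, Yang, Wang, Sun and Cheng asserts that the online multiplier bootstrap is consistent for averaged linear stochastic approximation driven by any uniformly ergodic Markov chain. As others have noticed, this assertion is false, so it cannot be proved as stated. We give a short, self-contained proof of the exact result under the same assumptions. Provided that no coordinate of the estimator has zero asymptotic variance, their bootstrap is consistent if and only if the long-run covariance of the noise equals its lag-zero covariance. The same proof shows that their conclusion holds with no condition on the correlations once each multiplier is held fixed over a slowly growing block of observations. The point estimator is unchanged, and the variance proviso cannot be dropped. The recursion is analyzed with one identity and second moments only.
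\end{abstract}

\section{Introduction}
\label{sec:intro}

Policy evaluation in reinforcement learning is commonly carried out by temporal difference (TD) or gradient TD (GTD) learning. Both algorithms solve a linear system from a single trajectory of dependent observations. To obtain confidence intervals without storing the trajectory, \citet{ramprasad23} run copies of the algorithm whose increments are multiplied by independent random weights. Their main result, Theorem 4.2, states that these copies reproduce the sampling distribution of the averaged iterate, asymptotically and in the Kolmogorov distance.

Our aim is a simple proof of this result, and one limitation must be stated at the outset. \textbf{The theorem is false as printed, and we do not prove it in that form.} Section \ref{sec:counter} gives a two-state TD problem that meets all of its assumptions, in which a nominal $95\%$ interval has limiting coverage of about $49\%$. A true version must either restrict the noise or change the weights. We obtain both versions from one argument.

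\subsubsection*{Our Contributions}
We find the limit of the bootstrap distribution for a family of weights that are constant on blocks (Theorem \ref{thm:main}). The assumptions on the data and step sizes are those of \citet{ramprasad23}. For statements in the Kolmogorov distance we also require positive asymptotic variances. Their proof uses this condition without listing it, and Section \ref{sec:degenerate} shows that it cannot be omitted.

Blocks of length one give the original algorithm. In this case we obtain a necessary and sufficient condition for consistency, and thus prove the original theorem in every nondegenerate instance in which it is true. Growing blocks give the original conclusion in all nondegenerate instances, for a procedure that is still fully online.

The proof rests on the identity \eqref{eq:key}. Squaring it gives stability of the iterates, and summing it gives the linear expansion of their average. It treats the estimator, the original bootstrap and the block bootstrap at once. The only limit theorems we quote are the central limit theorems for independent bounded summands and for a bounded function of a Markov chain, together with P\'olya's theorem. We quote nothing about stochastic approximation, and we need no almost sure rates, truncations, higher moments or bounds on products of random matrices.

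\subsubsection*{Related Work}
The online bootstrap is due to \citet{fang18}, who treated independent data. The Markovian analysis of \citet{ramprasad23} imports an almost sure rate from \citet{chong99}, and a central limit theorem and an intermediate expansion from \citet{liang10}. It then estimates a double sum of cross moments. Section \ref{sec:proofs1} replaces all of these steps.

The failure of independent weights is not our discovery. \citet[Proposition 1]{liu23} exhibited it for the mean of a one-dependent sequence, and \citet{samsonov25} pointed out the consequence for the Markovian theorem. Closest to our result for independent weights is the work of \citet{zeng26} on derivative-free TD learning with a strongly monotone mean field. They observe that such weights disrupt a telescoping remainder and recover only the lag-zero covariance. They also give a Markovian example, and show that correct specification restores validity. Sections \ref{sec:counter} and \ref{sec:realizable} are linear counterparts of those observations.

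Several consistent alternatives exist. \citet{liu23} attach weights to growing blocks, as we do, but replace the estimator by two projected mini-batch recursions. \citet{samsonov25} resample overlapping blocks of iterates. They obtain finite-sample rates, which we do not, from an expansion in random matrix products with a step-size offset that depends on the horizon. \citet{palm24} build an online bootstrap for time series from increasingly dependent autoregressive weights. Non-overlapping blocks go back to \citet{carlstein86}, and block-constant weights appear in \citet{shao11}.

Our tools are also classical. Adding the predicted future noise to the iterate is the Poisson equation, or perturbed state, method \citep{benveniste90,kushner03}. The linear expansion of an averaged iterate goes back to \citet{polyak92}; see \citet{fort15} for Markov noise. What we add is a short arrangement of these tools that also accommodates dependent weights. To our knowledge, the resulting consistency theorem for block weights in the unmodified, unprojected recursion is new.

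Section \ref{sec:background} fixes the setting, and Section \ref{sec:method} describes the weights. Section \ref{sec:theory} states the results, Section \ref{sec:examples} works out three examples, and Section \ref{sec:discussion} concludes. The proofs are in the supplementary material that follows the references.

\section{Background}
\label{sec:background}

\subsection{Linear Stochastic Approximation}
Let $\{X_t\}_{t\ge1}$ be a Markov chain with kernel $\Pcal$, stationary law $\mu$ and an arbitrary initial law. Let $\Atilde$ and $\btilde$ be measurable functions of the state with values in $\R^{d\times d}$ and $\R^d$. Write $\mu(h)=\int h\,d\mu$, $\Abar=\mu(\Atilde)$ and $\bbar=\mu(\btilde)$. Starting from a fixed $\theta_0\in\R^d$, the solution $\theta_*$ of $\Abar\theta=\bbar$ is estimated by
\begin{align}
\theta_t=\theta_{t-1}+\alpha_t\big(\Atilde(X_t)\theta_{t-1}-\btilde(X_t)\big),
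\qquad \thetabar_t=\frac1t\sum_{i=1}^t\theta_i. \label{eq:lsa}
\end{align}
The noise at the solution is $f(x)=\Atilde(x)\theta_*-\btilde(x)$, and $\mu(f)=0$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and inequalities between vectors are coordinatewise. The letter $C$ denotes a finite deterministic constant that is independent of all time and block indices and may change between occurrences.

\subsection{Policy Evaluation}
\label{sec:rl}
In policy evaluation, $X_t=(s_t,a_t,s_{t+1})$ is a transition with reward $r_{t+1}$. Given features $\phi$ and a discount factor $\gamma\in(0,1)$, the TD error is
\[
\delta_t(\theta)=r_{t+1}+\gamma\phi(s_{t+1})\Tra\theta-\phi(s_t)\Tra\theta .
\]
TD learning is \eqref{eq:lsa} with update direction $\Atilde(X_t)\theta-\btilde(X_t)=\delta_t(\theta)\phi(s_t)$. GTD learning is \eqref{eq:lsa} for a pair $(\theta,y)$, with direction
\[
\Big(\rho_t\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)\phi(s_t)\Tra y,\quad
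\rho_t\delta_t(\theta)\phi(s_t)-M_ty\Big).
\]
Here $\rho_t$ is the density of the target policy with respect to the behavior policy at $(s_t,a_t)$, and $M_t$ is either $I$ or $\phi(s_t)\phi(s_t)\Tra$.

\section{Method}
\label{sec:method}

\subsection{Online Bootstrap With Block Weights}
\label{sec:weights}
Cut $\{1,2,\ldots\}$ into consecutive blocks $I_1,I_2,\ldots$ of deterministic lengths $n_1\le n_2\le\cdots$. Let $\ell_t$ be the length of the block containing $t$, and let $\ell=\lim_j n_j\in\{1,2,\ldots,\infty\}$. With $\eta$ the step-size exponent in (A3) below, we require
\begin{align}
\ell_t=o(t^{\eta-1/2}). \label{eq:blocks}
\end{align}
Let $\xi_1,\xi_2,\ldots$ be bounded i.i.d.\ variables with mean one and variance one, independent of the data $\Dcal=\{X_t\}$. They need not be positive. Put $W_t=\xi_j$ for $t\in I_j$. A bootstrap replicate starts at $\thetahat_0=\theta_0$ and follows
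\begin{align}
\thetahat_t=\thetahat_{t-1}+\alpha_tW_t\big(\Atilde(X_t)\thetahat_{t-1}-\btilde(X_t)\big),
\qquad \thetaboot_t=\frac1t\sum_{i=1}^t\thetahat_i. \label{eq:plsa}
\end{align}
One runs $B$ replicates with independent weight sequences.

The choice $n_j\equiv1$ is the method of \citet{ramprasad23}. The choice $n_j=\lceil\log(j+1)\rceil$ has $\ell=\infty$. It satisfies \eqref{eq:blocks} for every $\eta>1/2$, because $\ell_t\le n_t$. The only extra cost of blocks is that each replicate must remember its current weight.

\subsection{Confidence Intervals}
A value estimate has the form $w\Tra\thetabar_t$, for instance with $w=\phi(s)$. Let $q_p$ be the conditional $p$-quantile of $w\Tra(\thetaboot_t-\thetabar_t)$ given $\Dcal$, which in practice is estimated from the replicates. The interval of nominal level $1-a$ for $w\Tra\theta_*$ is
\begin{align}
\big(w\Tra\thetabar_t+q_{a/2},\ w\Tra\thetabar_t+q_{1-a/2}\big). \label{eq:ci}
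\end{align}

\section{Distributional Consistency Results}
\label{sec:theory}

\subsection{Asymptotic Theory For The Weighted Recursion}
\label{sec:theory1}
We work under the three assumptions of \citet{ramprasad23}.
\begin{description}
\item[(A1)] The kernel $\Pcal$ is uniformly ergodic.
\item[(A2)] The functions $\Atilde$ and $\btilde$ are bounded, and every eigenvalue of $\Abar$ has negative real part.
\item[(A3)] $\alpha_t=\alpha_0t^{-\eta}$, with $\alpha_0>0$ and $1/2<\eta<1$.
\end{description}
Assumption (A1) provides $\kappa\in(0,1)$ such that, for every bounded measurable scalar, vector or matrix function $h$,
\begin{align}
\sup_x\|\Pcal^kh(x)-\mu(h)\|\le C\kappa^k\sup_x\|h(x)\|,\qquad k\ge0. \label{eq:mixing}
\end{align}
In particular $\Abar=\lim_t\E[\Atilde(X_t)]$ and $\bbar=\lim_t\E[\btilde(X_t)]$, which is how their assumption (A2) introduces these quantities.

The next two results do not use the variance of the weights. Taking $\xi_j\equiv1$, they therefore apply to \eqref{eq:lsa} as well.

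\begin{proposition}
\label{prop:mse}
Under (A1)--(A3) and \eqref{eq:blocks}, $\E\|\thetahat_t-\theta_*\|^2\le C\alpha_t$ for all $t\ge1$.
\end{proposition}

\begin{lemma}
\label{lem:linear}
Under (A1)--(A3) and \eqref{eq:blocks},
\[
\E\Big\|\sqrt t\,(\thetaboot_t-\theta_*)+\Abar^{-1}\frac1{\sqrt t}\sum_{i=1}^tW_if(X_i)\Big\|\to0 .
\]
\end{lemma}

\subsection{The Bootstrap Limit}
\label{sec:theory2}
Let $\E_\mu$ denote expectation for the stationary chain, and let $\Gamma_k=\E_\mu[f(X_1)f(X_{1+k})\Tra]$. Define
\[
Q_n=\frac1n\,\E_\mu\bigg[\Big(\sum_{i=1}^nf(X_i)\Big)\Big(\sum_{i=1}^nf(X_i)\Big)\Tra\bigg]
=\Gamma_0+\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)(\Gamma_k+\Gamma_k\Tra).
\]
Since $\|\Gamma_k\|\le C\kappa^k$ by \eqref{eq:mixing}, these matrices converge to the long-run covariance
\[
Q_\infty=\Gamma_0+\sum_{k\ge1}(\Gamma_k+\Gamma_k\Tra).
\]
For $1\le n\le\infty$, put $\Sigma_n=\Abar^{-1}Q_n(\Abar^{-1})\Tra$, and let $F_n$ be the distribution function of $\Ncal(0,\Sigma_n)$.

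By Lemma \ref{lem:linear}, the bootstrap depends on the data, to first order, only through the block sums
\[
S_{t,j}=\sum_{i\in I_j,\ i\le t}f(X_i).
\]

\begin{lemma}
\label{lem:cov}
Under (A1)--(A3) and \eqref{eq:blocks}, $\hat Q_t:=t^{-1}\sum_jS_{t,j}S_{t,j}\Tra\to Q_\ell$ in probability.
\end{lemma}

We can now determine the limit of
\[
K_t=\sup_{v\in\R^d}\Big|\Pbb\big(\sqrt t(\thetaboot_t-\thetabar_t)\le v\mid\Dcal\big)
-\Pbb\big(\sqrt t(\thetabar_t-\theta_*)\le v\big)\Big| .
\]
The claim of \citet[Theorem 4.2]{ramprasad23} is that $K_t\to0$ in probability under (A1)--(A3) when $n_j\equiv1$.

\begin{theorem}
\label{thm:main}
Let (A1)--(A3) hold, and let the weights be as in Section \ref{sec:weights}.
\begin{enumerate}
\item[(i)] $\sqrt t(\thetabar_t-\theta_*)$ converges weakly to $\Ncal(0,\Sigma_\infty)$. The conditional law of $\sqrt t(\thetaboot_t-\thetabar_t)$ given $\Dcal$ converges weakly to $\Ncal(0,\Sigma_\ell)$, in probability.
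\item[(ii)] If the diagonal entries of $\Sigma_\infty$ are positive, then
\[
K_t\to\sup_{v\in\R^d}|F_\ell(v)-F_\infty(v)|\qquad\text{in probability}.
\]
This remains true when the conditional law in $K_t$ is replaced by the empirical law of $B=B_t$ replicates, for any sequence $B_t\to\infty$.
\end{enumerate}
\end{theorem}

The limit in (ii) vanishes exactly when $Q_\ell=Q_\infty$. The cases $\ell=1$ and $\ell=\infty$ give the two corrected forms of the original theorem.

\begin{corollary}
\label{cor:main}
Let (A1)--(A3) hold, and let the diagonal entries of $\Sigma_\infty$ be positive.
\begin{enumerate}
\item[(a)] With i.i.d.\ weights, $K_t\to0$ in probability if and only if $\sum_{k\ge1}(\Gamma_k+\Gamma_k\Tra)=0$.
\item[(b)] With block lengths that tend to infinity and satisfy \eqref{eq:blocks}, $K_t\to0$ in probability.
\end{enumerate}
\end{corollary}

The theorem also gives the coverage of \eqref{eq:ci}. Let $\Phi$ be the standard normal distribution function, let $\sigma_n^2=w\Tra\Sigma_nw$, and suppose $\sigma_\infty>0$. By part (i), $\sqrt t\,q_p\to\sigma_\ell\Phi^{-1}(p)$ in probability. By Slutsky's lemma, the coverage tends to
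\begin{align}
2\Phi\big(\Phi^{-1}(1-a/2)\,\sigma_\ell/\sigma_\infty\big)-1, \label{eq:coverage}
\end{align}
which equals $1-a$ for growing blocks.

\section{Examples}
\label{sec:examples}

\subsection{A Two-State Counterexample}
\label{sec:counter}
Let $s_t\in\{-1,1\}$ keep its sign with probability $(1+\lambda)/2$ at each step, where $0<|\lambda|<1$. There is one action, the reward is $r_{t+1}=s_t$, and the only feature is $\phi\equiv1$. TD learning reads
\[
\theta_t=\theta_{t-1}+\alpha_t\big(s_t-(1-\gamma)\theta_{t-1}\big).
\]
The chain is finite, irreducible and aperiodic, and $\Abar=-(1-\gamma)$, so (A1) and (A2) hold. We have $\theta_*=0$, $f(X_t)=s_t$ and $\Gamma_k=\lambda^k$. Hence
\[
Q_1=1,\qquad Q_\infty=\frac{1+\lambda}{1-\lambda}\ne1 .
\]
By Corollary \ref{cor:main}(a), the original theorem fails here for every admissible step size and weight distribution. For $\lambda=4/5$ we get $Q_\infty=9$, so that
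\[
K_t\to\sup_z|\Phi(z)-\Phi(z/3)|\approx0.24 .
\]
By \eqref{eq:coverage}, the nominal $95\%$ interval then has limiting coverage $2\Phi(1.96/3)-1\approx0.49$. This limit tends to zero as $\lambda\uparrow1$.

The example also locates the error in the original proof. That proof writes $f(X_i)$ as a martingale difference plus an increment $u_{i-1}-u_i$, and discards the increments because they telescope. In the bootstrap sum, however, they carry the factors $W_i-1$ and do not telescope. Here $u_i=\lambda s_i/(1-\lambda)$, and the discarded term
\[
\frac1{\sqrt t}\sum_{i=2}^{t+1}(W_i-1)(u_{i-1}-u_i)
\]
has variance $2\lambda^2/(1-\lambda)$ for every $t$.

\subsection{Correctly Specified TD And GTD Learning}
\label{sec:realizable}
If $\Pcal f=0$, then $\Gamma_k=0$ for $k\ge1$, and the criterion of Corollary \ref{cor:main}(a) holds. This covers i.i.d.\ data.

It also covers the algorithms of Section \ref{sec:rl}, under (A1)--(A3), when the value function of the target policy is exactly $\phi(\cdot)\Tra\theta^\pi$ for some $\theta^\pi$. Indeed, the Bellman equation gives $\E[\rho_t\delta_t(\theta^\pi)\mid X_{t-1}]=0$, with $\rho_t=1$ for TD. Since $s_t$ is a component of $X_{t-1}$, the update direction at $\theta^\pi$ for TD, or at $(\theta^\pi,0)$ for GTD, has conditional mean zero given $X_{t-1}$. This point is therefore the unique solution $\theta_*$, and $\Pcal f=0$. Thus the original bootstrap is valid for nondegenerate problems that are correctly specified, including tabular ones.

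\subsection{A Degenerate Limit}
\label{sec:degenerate}
Take $d=1$, $\Atilde\equiv-1$, $\btilde\equiv0$, $\theta_0=1$ and $\alpha_0=1/4$, and let $\xi_j$ be uniform on $\{0,2\}$. Then $\Sigma_\infty=0$, and the law of $\sqrt t(\thetabar_t-\theta_*)$ is a point mass. On the other hand,
\[
\thetaboot_t=\frac1t\sum_{i=1}^t\prod_{k=1}^i(1-\alpha_kW_k)
\]
is strictly decreasing in $\xi_1$ when the other $\xi_j$ are fixed. Its law therefore has no atom of mass greater than $1/2$. So the bootstrap law puts mass at least $1/4$ strictly on one side of the point mass, and $K_t\ge1/4$ for all $t$ and every choice of blocks. The variance condition in Corollary \ref{cor:main} cannot be dropped, even for i.i.d.\ data.

\section{Discussion and Future Work}
\label{sec:discussion}
The online bootstrap reproduces the correlations between observations that share a weight, and no others. Independent weights thus give $Q_1$, while growing blocks give $Q_\infty$.

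Condition \eqref{eq:blocks} was chosen to keep the proof short, and we do not claim that it is sharp. Logarithmic blocks suffice for consistency. However, $Q_n-Q_\infty$ is typically of order $1/n$, so longer blocks should be preferable in practice. A bound on the rate at which $K_t$ vanishes would guide this choice, and we leave it open.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\begin{center}
{\Large\bf SUPPLEMENTARY MATERIAL}
\end{center}

Section \ref{sec:proofs1} analyzes the recursion from first principles, and Section \ref{sec:proofs2} deduces the limit laws. We use repeatedly that $\ell_t\ge1$ is nondecreasing and that, by \eqref{eq:blocks} and $\eta<1$,
\[
\alpha_t\ell_t^2\to0,\qquad \ell_t^2=o(t),\qquad \ell_{t+1}t^{1-\eta}=o(\sqrt t).
\]

\section{Proofs for Section \ref{sec:theory1}}
\label{sec:proofs1}

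Write $\Delta_t=\thetahat_t-\theta_*$, $G_t=W_t\Atilde(X_t)$, $g_t=W_tf(X_t)$ and $\Fcal_t=\sigma(X_i,W_i:i\le t)$. Then \eqref{eq:plsa} becomes
\begin{align}
\Delta_t-\Delta_{t-1}=\alpha_t(G_t\Delta_{t-1}+g_t). \label{eq:delta}
\end{align}
The coefficients $G_t$ and $g_t$ are uniformly bounded. In particular, $\Delta_t$ is a bounded random vector for each fixed $t$.

For $t\ge1$, define the predicted future noise and the corrected iterate by
\[
U_t=\sum_{k>t}\E[G_k-\Abar\mid\Fcal_t],\qquad
u_t=\sum_{k>t}\E[g_k\mid\Fcal_t],\qquad
Y_t=\Delta_t+\alpha_{t+1}(U_t\Delta_t+u_t).
\]
Since the weights are independent of the chain, for $k>t$ and bounded $h$ we have
\[
\E[W_kh(X_k)\mid\Fcal_t]=\E[W_k\mid\Fcal_t]\;\Pcal^{k-t}h(X_t).
\]
The first factor is bounded. It equals one unless $k$ lies in the block of $t$, which happens for fewer than $\ell_t$ indices $k>t$. By \eqref{eq:mixing} and $\mu(f)=0$, both series therefore converge uniformly, and
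\[
\|U_t\|\le C\ell_t,\qquad \|u_t\|\le C .
\]

For $t\ge2$, put
\[
H_t=G_t-\Abar+U_t-U_{t-1},\qquad e_t=g_t+u_t-u_{t-1}.
\]
The tower property gives $\E[G_t-\Abar+U_t\mid\Fcal_{t-1}]=U_{t-1}$ and $\E[g_t+u_t\mid\Fcal_{t-1}]=u_{t-1}$. So $H_t$ and $e_t$ are martingale differences, with $\|H_t\|\le C\ell_t$ and $\|e_t\|\le C$. Substituting \eqref{eq:delta} into the definition of $Y_t$ gives, for $t\ge2$,
\begin{align}
\boxed{\ \frac{Y_t-Y_{t-1}}{\alpha_t}=\Abar\Delta_{t-1}+e_t+H_t\Delta_{t-1}+\zeta_t\ } \label{eq:key}
\end{align}
where
\[
\zeta_t=U_t(\Delta_t-\Delta_{t-1})+\Big(\frac{\alpha_{t+1}}{\alpha_t}-1\Big)(U_t\Delta_t+u_t).
\]
By \eqref{eq:delta} and $|\alpha_{t+1}/\alpha_t-1|\le1/t\le C\alpha_t$,
\begin{align}
\|\zeta_t\|\le C\alpha_t\ell_t(1+\|\Delta_{t-1}\|). \label{eq:zeta}
\end{align}

\subsubsection*{Proof of Proposition \ref{prop:mse}}
Below, ``large $t$'' means beyond a deterministic time. Write $y=\|Y_{t-1}\|$. By definition,
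\[
\|Y_{t-1}-\Delta_{t-1}\|\le C\alpha_t(1+\ell_t\|\Delta_{t-1}\|).
\]
Since $\alpha_t\ell_t\to0$, it follows that for large $t$
\begin{align}
\|\Delta_{t-1}\|\le2y+C\alpha_t. \label{eq:compare}
\end{align}
Inserting these two bounds and \eqref{eq:zeta} into \eqref{eq:key}, we obtain
\begin{align*}
\big\|\E[Y_t-Y_{t-1}\mid\Fcal_{t-1}]-\alpha_t\Abar Y_{t-1}\big\|&\le C\alpha_t^2\ell_t(1+y),\\
\|Y_t-Y_{t-1}\|&\le C\alpha_t(1+\ell_ty).
\end{align*}

By (A2), the integral $L=\int_0^\infty \exp(s\Abar\Tra)\exp(s\Abar)\,ds$ converges. The matrix $L$ is positive definite and satisfies $\Abar\Tra L+L\Abar=-I$, so that $2Y_{t-1}\Tra L\Abar Y_{t-1}=-y^2$. Expanding the quadratic form around $Y_{t-1}$ gives
\begin{align*}
\E[Y_t\Tra LY_t\mid\Fcal_{t-1}]-Y_{t-1}\Tra LY_{t-1}
&\le-\alpha_ty^2+C\alpha_t^2\ell_ty(1+y)+C\alpha_t^2(1+\ell_ty)^2\\
&\le-\alpha_ty^2+C\alpha_t^2(1+\ell_t^2y^2)\\
&\le-\tfrac12\alpha_ty^2+C\alpha_t^2
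\end{align*}
for large $t$, where the last step uses $\alpha_t\ell_t^2\to0$.

Let $z_t=\E[Y_t\Tra LY_t]/\alpha_t$, which is finite for each $t$, and let $c=1/(4\|L\|)$. Take expectations above and use $\alpha_{t-1}/\alpha_t=1+O(1/t)=1+o(\alpha_t)$. For large $t$,
\[
z_t\le(1-2c\alpha_t)\frac{\alpha_{t-1}}{\alpha_t}z_{t-1}+C\alpha_t
\le(1-c\alpha_t)z_{t-1}+C\alpha_t
\le\max\{z_{t-1},\,C/c\}.
\]
Thus $\{z_t\}$ is bounded. Using \eqref{eq:compare}, and enlarging $C$ to cover finitely many initial times, we conclude that
\begin{align}
\E\|Y_t\|^2+\E\|\Delta_t\|^2\le C\alpha_t,\qquad t\ge1. \label{eq:mse}
\end{align}
This contains the assertion. \qed

\subsubsection*{Proof of Lemma \ref{lem:linear}}
Sum \eqref{eq:key} from $2$ to $t+1$:
\begin{align}
\Abar\sum_{i=1}^t\Delta_i+\sum_{i=2}^{t+1}e_i
=\sum_{i=2}^{t+1}\frac{Y_i-Y_{i-1}}{\alpha_i}-\sum_{i=2}^{t+1}H_i\Delta_{i-1}-\sum_{i=2}^{t+1}\zeta_i. \label{eq:summed}
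\end{align}
We bound the three sums on the right with \eqref{eq:mse}. The first equals
\[
\frac{Y_{t+1}}{\alpha_{t+1}}-\frac{Y_1}{\alpha_2}-\sum_{i=2}^t\Big(\frac1{\alpha_{i+1}}-\frac1{\alpha_i}\Big)Y_i,
\]
so its $L^1$ norm is at most $Ct^{\eta/2}+C\sum_{i\le t}i^{\eta-1}i^{-\eta/2}\le Ct^{\eta/2}$. The second is a sum of martingale differences, so its $L^2$ norm is at most $C\ell_{t+1}(\sum_{i\le t}\alpha_i)^{1/2}\le C\ell_{t+1}t^{(1-\eta)/2}$. By \eqref{eq:zeta}, the third has $L^1$ norm at most $C\ell_{t+1}t^{1-\eta}$. All three bounds are $o(\sqrt t)$.

On the left side,
\[
\sum_{i=2}^{t+1}e_i-\sum_{i=1}^tg_i=g_{t+1}-g_1+u_{t+1}-u_1
\]
is uniformly bounded. Multiplying \eqref{eq:summed} by $\Abar^{-1}/\sqrt t$ proves the lemma. \qed

\section{Proofs for Section \ref{sec:theory2}}
\label{sec:proofs2}

The proof of Theorem \ref{thm:main} uses three textbook results. Singular covariance matrices are allowed in the first two.
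\begin{description}
\item[(F1)] Under (A1), if $f$ is bounded and $\mu(f)=0$, then $t^{-1/2}\sum_{i\le t}f(X_i)$ converges weakly to $\Ncal(0,Q_\infty)$ for every initial law. This is \citet[Theorem 17.0.1]{meyn09}, applied to linear functionals of $f$.
\item[(F2)] Suppose that each row of a triangular array consists of independent centered random vectors, bounded in norm by a constant that tends to zero with the row index. If the covariance matrices of the row sums converge to $Q$, then the row sums converge weakly to $\Ncal(0,Q)$ \citep[Proposition 2.27]{vaart98}.
\item[(F3)] If laws on $\R^d$ converge weakly to a law with a continuous distribution function, then their distribution functions converge uniformly \citep[Lemma 2.11]{vaart98}.
\end{description}

\subsubsection*{Proof of Lemma \ref{lem:cov}}
For unit blocks this is the law of large numbers for $ff\Tra$. The usual variance computation covers all block lengths.

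As $\hat Q_t$ is symmetric, it suffices to treat $w\Tra\hat Q_tw$ for a fixed $w\in\R^d$. Let $t\in I_m$. For $j\le m$, let $k_j\le\ell_t$ be the number of terms in $S_{t,j}$, and put
\[
Z_j=(w\Tra S_{t,j})^2\in[0,C\ell_t^2],\qquad \nu_j=k_j\,w\Tra Q_{k_j}w .
\]
By the Markov property, the conditional mean of $Z_j$ given the chain up to the first time in $I_j$ is a function of the state at that time. This function is bounded by $C\ell_t^2$ and has $\mu$-mean $\nu_j$. The block $I_j$ starts no earlier than time $j$, and at least $j-i$ steps after the end of $I_i$ when $i<j$. So \eqref{eq:mixing} gives
\begin{align}
|\E Z_j-\nu_j|\le C\ell_t^2\kappa^j,\qquad
|\E[Z_j\mid Z_i]-\nu_j|\le C\ell_t^2\kappa^{j-i}\quad(i<j). \label{eq:blockmix}
\end{align}

We have $\sum_jk_j=t$, $k_j=n_j$ for $j<m$, and $Q_{n_j}\to Q_\ell$. The first bound in \eqref{eq:blockmix} therefore yields
\[
\sum_{j\le m}\E Z_j-t\,w\Tra Q_\ell w=\sum_{j<m}n_j\,w\Tra(Q_{n_j}-Q_\ell)w+O(\ell_t^2)=o(t).
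\]
For $i<j$, the two bounds together give
\[
|\Cov(Z_i,Z_j)|=\big|\E\big[Z_i\,(\E[Z_j\mid Z_i]-\E Z_j)\big]\big|\le C\ell_t^2\kappa^{j-i}\,\E Z_i .
\]
This also holds for $i=j$, since $Z_i^2\le C\ell_t^2Z_i$. Hence
\[
\Var\Big(\sum_{j\le m}Z_j\Big)\le C\ell_t^2\sum_{i\le m}\E Z_i\le C\ell_t^2\,t=o(t^2).
\]
Chebyshev's inequality completes the proof. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}}
(i) Lemma \ref{lem:linear} with $W_i\equiv1$, together with (F1), gives the limit of $\sqrt t(\thetabar_t-\theta_*)$. Subtracting that expansion from the weighted one gives
\[
\sqrt t(\thetaboot_t-\thetabar_t)=-\Abar^{-1}\sum_j\frac{(\xi_j-1)S_{t,j}}{\sqrt t}+R_t,
\qquad \E\|R_t\|\to0 .
\]
In particular $\E[\|R_t\|\mid\Dcal]\to0$ in probability. With Lemma \ref{lem:cov}, every subsequence of times therefore has a further subsequence along which, almost surely,
\[
\hat Q_t\to Q_\ell\qquad\text{and}\qquad\E\big[\|R_t\|\mid\Dcal\big]\to0 .
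\]
Fix a data path on which both limits hold. The vectors $(\xi_j-1)S_{t,j}/\sqrt t$ are then independent and centered. Their norms are at most $C\ell_t/\sqrt t\to0$, and their covariance matrices sum to $\hat Q_t$. By (F2) and Slutsky's lemma, the conditional law of $\sqrt t(\thetaboot_t-\thetabar_t)$ converges weakly to $\Ncal(0,\Sigma_\ell)$ along the further subsequence. Since the first subsequence was arbitrary, this convergence holds in probability along the full sequence.

(ii) We first check that $\Sigma_\ell$ has a positive diagonal. Suppose that $(\Sigma_n)_{kk}=0$ for some finite $n$. For the stationary chain, the $k$th coordinate of $\Abar^{-1}f(X_i)$ then sums to zero almost surely over any $n$ consecutive times. Hence $(\Sigma_{mn})_{kk}=0$ for all $m$, and $(\Sigma_\infty)_{kk}=0$, contrary to the hypothesis. Thus $F_\ell$ and $F_\infty$ have continuous marginals, and so they are continuous.

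By (F3), the distribution function of $\sqrt t(\thetabar_t-\theta_*)$ converges uniformly to $F_\infty$. Likewise, along the further subsequences in (i), the conditional distribution function $\hat F_t$ of $\sqrt t(\thetaboot_t-\thetabar_t)$ converges uniformly to $F_\ell$ almost surely. The triangle inequality gives the stated limit of $K_t$.

Finally, let $\hat F_{t,B_t}$ be the empirical distribution function of $B_t$ replicates. They are conditionally i.i.d., so for each $v$,
\[
\E|\hat F_{t,B_t}(v)-\hat F_t(v)|^2\le\frac1{4B_t}\to0 .
\]
By a diagonal extraction, the further subsequence can be chosen so that, almost surely, $\hat F_{t,B_t}(v)\to F_\ell(v)$ for all $v\in\mathbb{Q}^d$. Monotonicity and the continuity of $F_\ell$ extend this to all $v\in\R^d$, and (F3) makes the convergence uniform. The same limit for $K_t$ follows. \qed

\end{document}
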